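\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{\mathsf{T}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Bdiag}{Bdiag}

\begin{document}

\title{Existence and Number of Solutions of the Extended ``Sequentially Drilled'' Joint Congruence Transformation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximum likelihood separation of $K$ Gaussian sources from each of $M$ dependent datasets leads to the extended ``Sequentially Drilled'' Joint Congruence (SeDJoCo) equations. Weiss, Yeredor, Cheema and Haardt proved that a solution exists when $K$ block matrices built from the target-matrices are positive definite, and argued heuristically that there should be $K!$ solutions. We replace their sufficient condition by a necessary and sufficient one. It applies to all positive semidefinite block matrices, and to indefinite ones within an explicit margin: a solution exists if and only if, in each dataset, every sum of $s$ of the $K$ diagonal blocks has rank at least $s$. In the positive definite case we prove that almost every problem has at least $K!\,2^{K(M-1)}$ solutions up to signs, and that this number is attained on an open set of problems. We also give the sharp lower bound for each Morse index, a lower bound valid for every positive definite problem, and a condition under which the generic bound holds almost surely in Gaussian Independent Vector Analysis (IVA).
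\end{abstract}

\section{Introduction}
Many methods in source separation and multi-user communications seek a congruence that imposes a pattern of zeros on several matrices at once. In the SeDJoCo transformation \cite{yeredor2012} there are $K$ target-matrices of size $K\times K$, and the $k$-th column of the $k$-th transformed matrix must be the unit vector $e_k$. Such equations describe the Maximum Likelihood (ML) separation of Gaussian sources with known temporal covariances \cite{pham,yeredor2012}. They also arise in coordinated beamforming \cite{yeredor2012} and within auxiliary-function algorithms for IVA \cite{scheibler}. Weiss {\it et al.} \cite{weiss} extended the transformation to $M$ coupled datasets. We study when their equations can be solved, and how many solutions they must have.

\subsection{Extended SeDJoCo and its Known Existence Theorem}
Throughout, $k\in\{1,\ldots,K\}$ and $m,\ell\in\{1,\ldots,M\}$. The data are target-matrices $Q_k^{(m,\ell)}\in\R^{K\times K}$ with $Q_k^{(\ell,m)}=Q_k^{(m,\ell)\tp}$. A {\it solution} is a tuple $B=(B^{(1)},\ldots,B^{(M)})$ of real $K\times K$ matrices such that
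\begin{equation}\label{eq:sed}
\sum_{\ell=1}^M B^{(m)}Q_k^{(m,\ell)}B^{(\ell)\tp}e_k=e_k,\qquad\forall k,m.
\end{equation}
Let $\Omega_k\in\R^{KM\times KM}$ be the symmetric matrix with $(m,\ell)$-th block $Q_k^{(m,\ell)}$, and let $b_k^{(m)\tp}$ be the $k$-th row of $B^{(m)}$. The equations say that each $B^{(m)}$ is invertible, and that the $k$-th column $a_k^{(m)}$ of its inverse satisfies
\begin{equation}\label{eq:ab}
a_k^{(m)}=\sum_{\ell=1}^M Q_k^{(m,\ell)}b_k^{(\ell)}.
\end{equation}
Stacking these vectors over $m$ into $\tilde a_k,\tilde b_k\in\R^{KM}$, we can write this as $\Omega_k\tilde b_k=\tilde a_k$. Thus the solutions are the critical points, on $\mathcal G\triangleq\mathrm{GL}_K(\R)^M$, of
\begin{equation}\label{eq:J}
J(B)\triangleq\frac12\sum_{k=1}^K\tilde b_k^\tp\Omega_k\tilde b_k-\sum_{m=1}^M\log|\det B^{(m)}|.
\end{equation}
In Gaussian IVA, $J$ is the normalized negative log-likelihood, up to a constant.

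Theorem 1 of \cite{weiss} states that a solution exists if all $\Omega_k$ are Positive Definite (PD); for $M=1$ see \cite{degerine,yeredor2012}. It is proved by minimizing $J$, and it is also the existence result used in the later work \cite{qml}. That proof cannot go beyond PD matrices. Indeed, suppose that $\Omega_kv=\lambda v$ with $v\ne0$ and $\lambda\le0$, and replace $\tilde b_k$ by $\tilde b_k+sv$. For generic $B$ the product of the determinants is a nonconstant polynomial in $s$, so $J\to-\infty$ as $s\to\infty$.

Non-uniqueness is discussed in \cite{multiple} and \cite{weiss}. A permutation argument in \cite{weiss}, which its authors note is not a proof, suggests that random target-matrices give $K!$ essentially different solutions. In the IVA setting these are described there as local maxima of the likelihood.

\subsection{From One Solution to a Criterion and a Sharp Count}
We improve both the hypothesis and the conclusion of the existence theorem.
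\begin{itemize}
\item Theorem \ref{thm:exist} gives a necessary and sufficient condition for existence whenever the $\Omega_k$ are Positive Semidefinite (PSD), or are indefinite within an explicit margin. The condition involves only the column spaces of the diagonal blocks.
\item Theorem \ref{thm:count} shows that almost every PD problem has at least $K!\,2^{K(M-1)}$ solutions up to signs, and that this bound is sharp. Hence $K!$ is the correct generic minimum for $M=1$, and is too small by an exponential factor for $M>1$. On the other hand, there may be only $2^{M-1}$ local maxima up to signs.
\item Theorem \ref{thm:iva} transfers the lower bound to the random target-matrices of Gaussian IVA, which need not have a joint density.
\end{itemize}

\subsection{Relation to Other Work}
For $K=1$, the solutions of \eqref{eq:sed} are the {\it inverse eigenvectors} of $\Omega_1$, which appear in plank and polarization problems \cite{ball,leung,ambrus,ortega}. In that case it is known that a PD matrix has one in each orthant. It is also known that a Gram matrix of unit vectors always has one, found by maximizing a product of linear forms on a sphere. Sharp norm bounds were obtained recently \cite{martinez,ambrus26}. Our dual function \eqref{eq:g} is a determinantal version of that product. The use of a Bernstein-type inequality to keep a maximizer away from the zero set comes from Ortega-Moreno \cite{ortega}.

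Critical points of a determinant were counted through the topology of frame and flag manifolds by Blagojevi\'c and Karasev \cite{bk} and by Weber and Wojciechowski \cite{ww}, who studied Auerbach bases of a single norm. We use the same strategy for the lower bounds. Our extremal example is assembled from the classical Morse functions of Brockett \cite{brockett} and Frankel \cite{frankel}.

Section \ref{sec:exist} treats existence, Section \ref{sec:count} the number of solutions, and Section \ref{sec:iva} the IVA model. Section \ref{sec:concl} concludes, and the Appendix contains the derivative estimates needed for indefinite matrices.

\section{Existence of a Solution}\label{sec:exist}
\subsection{A Necessary and Sufficient Condition}
Let $\Delta_k\triangleq\Bdiag(Q_k^{(1,1)},\ldots,Q_k^{(M,M)})$ be the block-diagonal part of $\Omega_k$. We write $\|\cdot\|$ for the Euclidean and spectral norms.

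\begin{thm}[a necessary and sufficient condition for existence]\label{thm:exist}
Assume that
\begin{equation}\label{eq:margin}
\Omega_k+\frac{1}{16KM^2}\,\Delta_k\ \text{ is PSD for every }k,
\end{equation}
which holds in particular if all $\Omega_k$ are PSD. Then \eqref{eq:sed} has a solution if and only if
\begin{equation}\label{eq:rank}
\rank\sum_{k\in\mathcal I}Q_k^{(m,m)}\ge|\mathcal I|,\qquad\forall m,\ \forall\,\mathcal I\subseteq\{1,\ldots,K\}.
\end{equation}
\end{thm}

\begin{IEEEproof}
{\it Step 1: factorization.} Put $\eta=0$ if all $\Omega_k$ are PSD, and $\eta=1/(16KM^2)$ otherwise. For $M=1$ we have $\Delta_k=\Omega_k$, so $\eta>0$ implies $M\ge2$. Partition the symmetric square root of $\Omega_k+\eta\Delta_k$ as $[V_k^{(1)}\cdots V_k^{(M)}]$, with $V_k^{(m)}\in\R^{KM\times K}$. Then
\begin{equation}\label{eq:V}
V_k^{(m)\tp}V_k^{(\ell)}=\begin{cases}Q_k^{(m,\ell)},&\ell\ne m,\\(1+\eta)Q_k^{(m,m)},&\ell=m.\end{cases}
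\end{equation}
Hence $Q_k^{(m,m)}$ is PSD, and the subspace $\mathcal R_k^{(m)}\triangleq\range V_k^{(m)\tp}=\range Q_k^{(m,m)}$ contains the range of every $Q_k^{(m,\ell)}$.

Rado's theorem \cite{rado} states that one can choose linearly independent vectors, one from each of the subspaces $\mathcal R_1,\ldots,\mathcal R_K$, if and only if $\dim\sum_{k\in\mathcal I}\mathcal R_k\ge|\mathcal I|$ for all $\mathcal I$. The range of a sum of PSD matrices is the sum of their ranges. So \eqref{eq:rank} holds if and only if, for every $m$, such a choice can be made from $\mathcal R_1^{(m)},\ldots,\mathcal R_K^{(m)}$.

{\it Step 2: necessity.} For a solution, the vectors $a_1^{(m)},\ldots,a_K^{(m)}$ are independent, and $a_k^{(m)}\in\mathcal R_k^{(m)}$ by \eqref{eq:ab}. This gives \eqref{eq:rank}.

{\it Step 3: a dual function, and sufficiency for $\eta=0$.} Assume \eqref{eq:rank}. For $u=(u_1,\ldots,u_K)$ with $u_k\in\R^{KM}$, define
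\begin{equation}\label{eq:g}
A_m(u)\triangleq\big[V_1^{(m)\tp}u_1\ \cdots\ V_K^{(m)\tp}u_K\big],\qquad
g(u)\triangleq e^{-\|u\|^2/2}\prod_{m=1}^M\det A_m(u).
\end{equation}
By Step 1 each $\det A_m$ is a nonzero polynomial, and hence so is their product. Since $g$ vanishes at infinity, $|g|$ attains a maximum $g_*>0$. Where $g\ne0$, put
\[
f_m(u)\triangleq\log|\det A_m(u)|,\qquad F(u)\triangleq\log|g(u)|=\sum_m f_m(u)-\tfrac12\|u\|^2.
\]
From $d\log|\det A|=\Tr(A^{-1}dA)$ we obtain
\begin{equation}\label{eq:grad}
\nabla_{u_k}f_m(u)=V_k^{(m)}A_m(u)^{-\tp}e_k .
\end{equation}
Let $u$ maximize $|g|$ and set $B^{(m)}=A_m(u)^{-1}$. The equation $\nabla F(u)=0$ reads $u_k=\sum_\ell V_k^{(\ell)}b_k^{(\ell)}$. If $\eta=0$, multiplying it by $V_k^{(m)\tp}$ gives \eqref{eq:ab}, so $B$ is a solution.

{\it Step 4: sufficiency for $\eta>0$.} Now $M\ge2$. We cancel the factor $1+\eta$ in \eqref{eq:V} by replacing each $f_m$ with a local version of its Moreau envelope \cite{moreau}. For $0<t<1$, let $\mathcal S_t$ be the compact set $\{u:|g(u)|\ge tg_*\}$. The Appendix proves that
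\begin{align}
&\|\nabla g\|\le\sqrt{2KM}\,g_*&&\text{everywhere},\label{eq:lip}\\
&\|\nabla f_m\|^2\le8KM,\quad\|\nabla^2f_m\|\le32KM&&\text{on }\mathcal S_{1/2}.\label{eq:der}
\end{align}
Put
\[
\tau\triangleq\frac{\eta}{1+\eta}<\frac1{16KM^2}\le\frac1{32KM},\qquad r\triangleq\frac1{4\sqrt{2KM}}.
\]
Fix $u\in\mathcal S_{3/4}$. By \eqref{eq:lip}, the closed ball of radius $r$ about $u$ lies in $\mathcal S_{1/2}$. Since $\tau\sqrt{8KM}<r/2$ and $32KM\tau<1$, the map $v\mapsto u-\tau\nabla f_m(v)$ is a contraction of this ball into its interior. Let $v_m(u)$ be its unique fixed point:
\begin{equation}\label{eq:fix}
v_m(u)=u-\tau\nabla f_m(v_m(u)).
\end{equation}
The matrix $I+\tau\nabla^2f_m$ is PD on the ball. By the implicit function theorem and uniqueness, $v_m$ agrees with a smooth map near each point of $\mathcal S_{3/4}$. Define
\[
\hat f_m(u)\triangleq f_m(v_m(u))+\frac{\|v_m(u)-u\|^2}{2\tau}.
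\]
The function $v\mapsto f_m(v)+\|v-u\|^2/(2\tau)$ is convex on the ball and stationary at $v_m(u)$. It follows that $\hat f_m(u)\le f_m(u)$, and that $\nabla\hat f_m(u)=\nabla f_m(v_m(u))$ in the interior of $\mathcal S_{3/4}$. Moreover, with $s=\|v_m(u)-u\|$,
\[
\hat f_m(u)\ge f_m(u)-\sqrt{8KM}\,s+\frac{s^2}{2\tau}\ge f_m(u)-4KM\tau .
\]
Therefore $\hat F(u)\triangleq\sum_m\hat f_m(u)-\frac12\|u\|^2$ satisfies $F-\frac14\le\hat F\le F$ on $\mathcal S_{3/4}$.

The maximum of $\hat F$ over $\mathcal S_{3/4}$ is thus at least $\log g_*-\frac14$. Where $|g|=\frac34g_*$, we have $\hat F\le\log g_*-\log\frac43<\log g_*-\frac14$. So the maximum is attained at an interior point $u$, and there
\begin{equation}\label{eq:crit}
u=\sum_\ell\nabla f_\ell(v_\ell(u)).
\end{equation}
Set $B^{(m)}=A_m(v_m(u))^{-1}$. By \eqref{eq:grad}, \eqref{eq:fix} and \eqref{eq:crit}, the $k$-th component of $v_m(u)$ is $\sum_\ell V_k^{(\ell)}b_k^{(\ell)}-\tau V_k^{(m)}b_k^{(m)}$. Multiplying by $V_k^{(m)\tp}$ gives
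\[
a_k^{(m)}=\sum_{\ell\ne m}Q_k^{(m,\ell)}b_k^{(\ell)}+(1-\tau)(1+\eta)Q_k^{(m,m)}b_k^{(m)}.
\]
Since $(1-\tau)(1+\eta)=1$, this is \eqref{eq:ab}.
\end{IEEEproof}

\subsection{Consequences and Limitations}
Under \eqref{eq:margin}, the extended problem is solvable exactly when the $M$ standard SeDJoCo problems of its diagonal blocks are solvable. To test \eqref{eq:rank} one need not list the subsets. Draw independent standard Gaussian vectors $z_k$. The $M$ matrices $[Q_1^{(m,m)}z_1\cdots Q_K^{(m,m)}z_K]$ are all invertible with probability one if \eqref{eq:rank} holds, and are never all invertible otherwise.

The condition allows very singular data. Let $\Omega_k=U_kU_k^\tp$, where the $U_k\in\R^{KM\times r_k}$ have independent standard Gaussian entries. The theorem of \cite{weiss} requires $r_k\ge KM$, whereas Theorem \ref{thm:exist} gives a solution almost surely for all $r_k\ge1$.

For complex Hermitian PSD matrices, Steps 1--3 remain valid with conjugate transposes and $d\log|\det A|=\operatorname{Re}\Tr(A^{-1}dA)$. Hence \eqref{eq:rank} is again necessary and sufficient. For $M=1$ this covers the beamforming matrices $Q_k=H_k^{\mathsf H}H_k$ of \cite{yeredor2012}, with channels $H_k$ of any rank.

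Some bound on the negative part of $\Omega_k$ is needed. Take $K=1$, $M=3$ and $\Omega_1=2I-\mathbf 1\mathbf 1^\tp$, where $\mathbf 1$ is the all-ones vector. Then $\Delta_1=I$, condition \eqref{eq:rank} holds, and $\Omega_1+\Delta_1$ is PSD. The equations are $2x_m^2-sx_m-1=0$, with $s=x_1+x_2+x_3$. If all $x_m$ are equal, they give $x_1^2=-1$. Otherwise, up to order, the unknowns are $(x,x,y)$, where $x,y$ are the two roots. Then $x+y=s/2=x+y/2$, so $y=0$, which is not a root. Hence there is no solution, and the coefficient in \eqref{eq:margin} cannot be replaced by $1$. We do not claim that its dependence on $K$ and $M$ is optimal.

\section{Non-Uniqueness: The Number of Solutions}\label{sec:count}
We now return to PD tuples $(\Omega_1,\ldots,\Omega_K)$. The group $\Sigma$ of the $2^K$ diagonal sign matrices acts freely on $\mathcal G$ by $B\mapsto(DB^{(1)},\ldots,DB^{(M)})$, and it preserves $J$. We call an orbit of solutions a {\it class}.

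A tuple is {\it regular} if the Hessian of $J$ is nonsingular at every solution. The {\it index} of a class is then the number of negative eigenvalues of that Hessian. Classes of index $0$ are the local maxima of the likelihood. All others are saddle points, because $s\mapsto J(sB)$ has a positive second derivative. Define integers $\pi_i$ by
\begin{equation}\label{eq:Pi}
\Pi(t)=\sum_i\pi_it^i\triangleq\prod_{j=1}^K\Big[(1+t+\cdots+t^{j-1})\,(1+t^{j-1})^{M-1}\Big].
\end{equation}
In particular, $\pi_0=2^{M-1}$ and $\Pi(1)=K!\,2^{K(M-1)}$.

\begin{thm}[a sharp lower bound on the number of solutions]\label{thm:count}
The following hold for all $K,M\ge1$.
\begin{enumerate}
\item[(a)] The regular tuples form an open set of full measure among the PD tuples. Each has finitely many classes, at least $\pi_i$ of which have index $i$. In particular, it has at least $K!\,2^{K(M-1)}$ classes.
\item[(b)] On a nonempty open set of regular PD tuples there are exactly $\pi_i$ classes of index $i$, for every $i$.
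\item[(c)] Every PD tuple, regular or not, has at least $2^{M-1}\big[\binom K2+(M-1)(K-1)+1\big]$ classes.
\item[(d)] If $(K-1)M\ge2$, then for almost every PD tuple, no solution can be obtained from a solution in another class by permuting and rescaling the rows of each $B^{(m)}$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
We use the following form of the parametric transversality theorem \cite{gp}. If $\Phi$ is a smooth submersion from an open subset of $\R^n\times\R^p$ to $\R^n$, then for almost every $y\in\R^p$, the map $\Phi(\cdot,y)$ has an invertible Jacobian at each of its zeros.

{\it Part (a).} A solution satisfies $\tilde b_k^\tp\Omega_k\tilde b_k=\tilde b_k^\tp\tilde a_k=M$. This bounds the matrices $B^{(m)}$, and \eqref{eq:ab} then bounds their inverses. So, as the tuple ranges over a compact set of PD tuples, all solutions stay in one compact subset of $\mathcal G$. Together with the implicit function theorem, this shows that a regular tuple has finitely many solutions. It also shows that all nearby tuples are regular and have the same number of solutions of each index.

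The derivative of $\nabla J=(\Omega_k\tilde b_k-\tilde a_k)_k$ with respect to the tuple sends symmetric matrices $(E_k)_k$ to $(E_k\tilde b_k)_k$. It is onto, because every $\tilde b_k$ is nonzero. By transversality, almost every PD tuple is regular.

Let $\lambda>0$ be the smallest eigenvalue among the $\Omega_k$. Then $J(B)\ge\sum_\sigma(\lambda\sigma^2/2-\log\sigma)$, where $\sigma$ runs over the singular values of all the $B^{(m)}$. Hence $J$ has compact sublevel sets on the manifold $\mathcal M\triangleq\Sigma\backslash\mathcal G$. Its critical points on $\mathcal M$ are the classes.

Write $B^{(m)}=U^{(m)}Z^{(m)}$, with $U^{(m)}$ orthogonal and $Z^{(m)}$ symmetric PD. As coordinates take $U^{(1)}$, the products $U^{(1)\tp}U^{(m)}$ for $m\ge2$, and the $Z^{(m)}$. The group $\Sigma$ acts only on the first of these, and the $Z^{(m)}$ range over a convex set. So $\mathcal M$ is homotopy equivalent to
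\begin{equation}\label{eq:top}
\mathrm{Fl}_K\times\mathrm O(K)^{M-1},
\end{equation}
where $\mathrm{Fl}_K=\Sigma\backslash\mathrm O(K)$ is the manifold of complete flags in $\R^K$. The mod $2$ Poincar\'e polynomials of $\mathrm{Fl}_K$ and $\mathrm O(K)$ are $\prod_{j=1}^K(1+t+\cdots+t^{j-1})$ and $\prod_{j=1}^K(1+t^{j-1})$, respectively \cite{borel}. By the K\"unneth formula, that of $\mathcal M$ is $\Pi(t)$.

A manifold carrying a Morse function with compact sublevel sets has the homotopy type of a cell complex with one $i$-cell for each critical point of index $i$ \cite[Theorem 3.5]{milnor}. The number of $i$-cells is at least the $i$-th Betti number, which proves (a).

{\it Part (b).} Let $N=\diag(1,\ldots,K)$, and define $\Omega_k$ by the quadratic form
\[
\tilde b^\tp\Omega_k\tilde b=\|\tilde b\|^2+2\varepsilon k\Big(b^{(1)\tp}Nb^{(1)}+\sum_{m\ge2}b^{(1)\tp}b^{(m)}\Big).
\]
These matrices are PD for small $\varepsilon\ge0$. We have $J=J_0+\varepsilon h$, where
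\begin{align*}
J_0&=\sum_m\Big(\tfrac12\Tr\big((Z^{(m)})^2\big)-\log\det Z^{(m)}\Big),\\
h&=\Tr\big(NB^{(1)}NB^{(1)\tp}\big)+\sum_{m\ge2}\Tr\big(NB^{(m)}B^{(1)\tp}\big).
\end{align*}
The function $J_0$ depends only on $Z=(Z^{(m)})_m$. Its only critical point is $Z=I$, meaning that all $Z^{(m)}=I$, and its Hessian there is PD.

Let $h_0$ be the restriction of $h$ to $\mathrm O(K)^M$. In the independent orthogonal variables $R_1=U^{(1)}$ and $R_m=U^{(m)}U^{(1)\tp}$, $m\ge2$, it separates:
\[
h_0=\Tr(NR_1NR_1^\tp)+\sum_{m\ge2}\Tr(NR_m).
\]
We examine the terms one at a time, with $\Xi$ skew-symmetric.
\begin{itemize}
\item The first term is stationary exactly when $W=R_1NR_1^\tp$ commutes with $N$, that is, when $R_1$ is a signed permutation matrix. Its second-order change along $e^{\Xi}R_1$ is then $-\sum_{i<j}(j-i)(W_{jj}-W_{ii})\Xi_{ij}^2$. This form is nondegenerate, and its index is the number of pairs $i<j$ with $W_{ii}<W_{jj}$. The generating polynomial of the indices is $2^K\prod_j(1+t+\cdots+t^{j-1})$.
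\item The term $\Tr(NR)$ is stationary exactly when $NR$ is symmetric. Then $(NR)^2=N^2$, so $NR$ commutes with $N^2$ and $R=\diag(\sigma_1,\ldots,\sigma_K)$ with $\sigma_j=\pm1$. The second-order change along $Re^{\Xi}$ is $-\frac12\sum_{i<j}(i\sigma_i+j\sigma_j)\Xi_{ij}^2$. This form is nondegenerate, with index $\sum_{j:\sigma_j=1}(j-1)$. The generating polynomial is $\prod_j(1+t^{j-1})$.
\end{itemize}
Thus $h_0$ is a Morse function with exactly $2^K\pi_i$ critical points of index $i$.

For $\varepsilon>0$, the critical point equations of $J$ in the coordinates $(U,Z)$ are
\begin{equation}\label{eq:pert}
\partial_ZJ_0+\varepsilon\,\partial_Zh=0,\qquad\partial_Uh=0.
\end{equation}
At $\varepsilon=0$, the solutions of \eqref{eq:pert} are the pairs $(U,I)$ with $U$ critical for $h_0$. At each of them the Jacobian is block triangular and invertible, so each continues uniquely to small $\varepsilon>0$. There are no further solutions for small $\varepsilon>0$: all solutions stay in a compact subset of $\mathcal G$, and every limit point as $\varepsilon\to0$ solves \eqref{eq:pert} with $\varepsilon=0$.

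Multiply the rows and columns of the Hessian of $J$ that correspond to $U$ by $\varepsilon^{-1/2}$. Along each branch the result tends to $\Bdiag(\nabla^2h_0,\nabla^2J_0)$. So for small $\varepsilon>0$ the tuple is regular, and the indices are those of $h_0$. Dividing by $|\Sigma|=2^K$ leaves $\pi_i$ classes of index $i$. By the proof of (a), the same holds for all nearby tuples.

{\it Part (c).} By \eqref{eq:top}, $\mathcal M$ has $2^{M-1}$ components, each homotopy equivalent to $\mathrm{Fl}_K\times\mathrm{SO}(K)^{M-1}$. The mod $2$ cohomology ring of $\mathrm{Fl}_K$ is generated in degree one and has top degree $\binom K2$. That of $\mathrm{SO}(K)$ contains elements of degrees $1,\ldots,K-1$ whose product is nonzero \cite{borel}. Each component therefore has a nonzero product of $c=\binom K2+(M-1)(K-1)$ cohomology elements of positive degree. By the Lusternik--Schnirelmann theorem \cite{palais} and the cup-length bound, a smooth function with compact sublevel sets on such a connected manifold has at least $c+1$ critical points.

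{\it Part (d).} Suppose that $B$ and $B'$ are solutions in different classes, with $B'^{(m)}=G^{(m)}B^{(m)}$ for scaled permutation matrices $G^{(m)}$. Let $\mathcal I$ be the set of $k$ for which $\tilde b_k$ and $\tilde b'_k$ are linearly independent, and put $d=|\mathcal I|$. For $k\notin\mathcal I$, the normalization $\tilde b_k^\tp\Omega_k\tilde b_k=M$ forces $\tilde b'_k=\pm\tilde b_k$, so the $k$-th row of every $G^{(m)}$ is $\pm e_k^\tp$. Hence $d\ge1$, and for fixed $\mathcal I$ the pairs $(B,B')$ lie in a semialgebraic set of dimension at most $MK^2+dM$.

For a given pair, consider the affine equations $\Omega_k\tilde b_k=\tilde a_k$ and $\Omega_k\tilde b'_k=\tilde a'_k$ in the symmetric matrix $\Omega_k$. They have rank $2KM-1$ if $k\in\mathcal I$, and rank $KM$ otherwise. The total rank is $MK^2+d(KM-1)$. The tuples admitting such a pair therefore lie in a semialgebraic set of codimension at least $d(KM-M-1)\ge1$, which has measure zero.
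\end{IEEEproof}

For example, when $K=M=3$, every PD problem has at least $32$ classes. Almost every one has at least $384$, of which at least $380$ are saddle points. Parts (a) and (d) establish the multiplicity anticipated in \cite{weiss}, although they do not say which solution an iterative algorithm will reach. Part (b) shows that PD target-matrices do not guarantee $K!$ local maxima. For $M=1$ and any $K$, an open set of problems has just one, up to signs.

\section{Application to Gaussian IVA}\label{sec:iva}
Consider mixtures $X^{(m)}=A^{(m)}S^{(m)}\in\R^{K\times T}$, with $A^{(m)}$ invertible and $T\ge K$. For a tuple $Y=(Y^{(m)})_m$ of $K\times T$ matrices, let $\bar y_k\in\R^{MT}$ be the concatenation of their $k$-th rows. The source vectors $\bar s_k$ are independent, zero-mean and Gaussian, with known PD covariance matrices $\bar C_k$. Let $P_k^{(m,\ell)}$ be the $T\times T$ blocks of $\bar C_k^{-1}$. The log-likelihood is then $-TJ$ plus a constant, with the target-matrices \cite{weiss}
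\begin{equation}\label{eq:iva}
Q_k^{(m,\ell)}=\frac1TX^{(m)}P_k^{(m,\ell)}X^{(\ell)\tp}.
\end{equation}
These matrices can be confined to a set of measure zero, as happens for temporally white sources. Regularity therefore needs a separate proof.

Let $\kappa\triangleq\max_k\lambda_{\max}(\bar C_k)/\min_k\lambda_{\min}(\bar C_k)$. Let $\phi$ be the smallest eigenvalue of the Fisher information matrix of the $MK^2$ entries of $B$, based on all $T$ samples and evaluated at $B^{(m)}=I$.

\begin{thm}[almost sure multiplicity in Gaussian IVA]\label{thm:iva}
If $\phi\ge4\kappa MK^2$, then the tuple defined by \eqref{eq:iva} is PD and regular with probability one. The likelihood equations then have finitely many classes of solutions, at least $\pi_i$ of index $i$, and at least $K!\,2^{K(M-1)}$ in total.
\end{thm}

\begin{IEEEproof}
We have $T\Omega_k=\mathcal X\bar C_k^{-1}\mathcal X^\tp$, where $\mathcal X=\Bdiag(X^{(1)},\ldots,X^{(M)})$ has full row rank almost surely. So the tuple is almost surely PD.

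Put $n=MK^2$, and multiply tuples of matrices componentwise. The source tuple $S$ is standard Gaussian for the inner product $\langle Y,Y'\rangle\triangleq\sum_k\bar y_k^\tp\bar C_k^{-1}\bar y'_k$. For $\Lambda\in(\R^{K\times K})^M$, let $H_\Lambda$ be the self-adjoint part of the operator $Y\mapsto\Lambda Y$ in this inner product. Define a linear functional $\mu(Y)$ by
\[
\mu(Y)[\Lambda]\triangleq\langle Y,H_\Lambda Y\rangle-T\sum_m\Tr\Lambda^{(m)}.
\]
The derivative of $TJ$ at $B$ in the direction $\Lambda B$ is $\mu(BX)[\Lambda]$. Hence the solutions are the zeros of $B\mapsto\mu(BX)$ on $\mathcal G$. Regularity means that this map has an invertible Jacobian at each zero.

The Fisher information in the direction $\Lambda$ is the variance of $\langle S,H_\Lambda S\rangle$, which is $2\Tr H_\Lambda^2$. The eigenvalues of $H_\Lambda$ have modulus at most $\sqrt\kappa\,\|\Lambda\|_{\mathrm F}$. Therefore
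\[
\phi\|\Lambda\|_{\mathrm F}^2\le2\Tr H_\Lambda^2\le2\kappa\|\Lambda\|_{\mathrm F}^2\rank H_\Lambda,
\]
and $\rank H_\Lambda\ge2n$ for every $\Lambda\ne0$.

The map $\mu$ is a submersion outside the closed semialgebraic set $\mathcal N\triangleq\bigcup_{\|\Lambda\|_{\mathrm F}=1}\ker H_\Lambda$, whose dimension is at most $(n-1)+(KMT-2n)$. So $\mathcal G\mathcal N$ has dimension at most $KMT-1$. Thus for almost every $X$ we have $BX\notin\mathcal N$ for all $B\in\mathcal G$. On the open set $\{(B,X):BX\notin\mathcal N\}$, the map $(B,X)\mapsto\mu(BX)$ is a submersion. Transversality now gives regularity for almost every $X$. Since $X$ has a density, Theorem \ref{thm:count}(a) completes the proof.
\end{IEEEproof}

The hypothesis holds for all sufficiently large $T$ whenever $\kappa$ stays bounded and $\phi\to\infty$. One example is temporally independent, identically distributed sources with a nonsingular Fisher information matrix. There $\kappa$ is constant and $\phi$ is proportional to $T$.

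\section{Conclusion}\label{sec:concl}
For PSD block matrices, and for indefinite ones satisfying \eqref{eq:margin}, the solvability of extended SeDJoCo is decided by the rank condition \eqref{eq:rank}, even when $J$ is unbounded below. For regular PD problems, the least possible number of solutions up to signs is exactly $K!\,2^{K(M-1)}$, and the least possible number of local likelihood maxima is $2^{M-1}$. We leave open the largest coefficient allowed in \eqref{eq:margin}, and the exact minimum number of solutions of PD problems that are not regular.

\appendices
\section{Derivative Bounds for the Dual Function}
We prove \eqref{eq:lip} and \eqref{eq:der} for $M\ge2$. We use Kellogg's inequality \cite{kellogg}: if $p$ is a real homogeneous polynomial of degree $d$ with $|p|\le1$ on the Euclidean unit sphere, then $\|\nabla p(x)\|\le d\|x\|^{d-1}$.

\begin{lem}\label{lem:lip}
Let $p$ be a real homogeneous polynomial of degree $d\ge2$, and let $q(x)=p(x)e^{-\|x\|^2/2}$. Then $\|\nabla q\|\le\sqrt{2d}\,\max|q|$ everywhere.
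\end{lem}

\begin{IEEEproof}
We may assume that $\max_{\|x\|=1}|p(x)|=1$. Since $\max_{s\ge0}s^je^{-s^2/2}=(j/e)^{j/2}$, we have $\max|q|=(d/e)^{d/2}$. Euler's identity $x^\tp\nabla p(x)=d\,p(x)$ gives
\[
\nabla q(x)=e^{-\|x\|^2/2}\big(I-xx^\tp/d\big)\nabla p(x).
\]
With $s=\|x\|$, the matrix in parentheses has norm at most $\max\{1,s^2/d\}$. Hence $\|\nabla q(x)\|\le\max\{d\,s^{d-1},s^{d+1}\}e^{-s^2/2}$. Maximizing over $s$ yields
\[
\frac{\|\nabla q(x)\|^2}{\max|q|^2}\le d\cdot\max\Big\{e\big(1-\tfrac1d\big)^{d-1},\ \tfrac1e\big(1+\tfrac1d\big)^{d+1}\Big\}\le d\cdot\max\Big\{\frac e2,\frac{27}{8e}\Big\}<2d,
\]
because both expressions in the first pair of braces decrease with $d$.
\end{IEEEproof}

The polynomial in \eqref{eq:g} is homogeneous of degree $KM$, so Lemma \ref{lem:lip} gives \eqref{eq:lip}. It is also homogeneous of degree $M$ in each $u_k$. Hence $g$ is Lipschitz in each $u_k$ separately, with constant $\sqrt{2M}\,g_*$.

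Fix $u\in\mathcal S_{1/2}$ and put $\rho=1/\sqrt{8M}$. Move $u_k$ by $sw$, where $\|w\|=1$. This multiplies $\det A_m$ by $1+\alpha s$, where $\alpha=w^\tp\nabla_{u_k}f_m(u)$. By the Lipschitz bound, $g$ does not vanish for $|s|<\rho$, so $|\alpha|\le1/\rho$. Thus $\|\nabla_{u_k}f_m\|^2\le8M$, and summing over $k$ gives the first bound in \eqref{eq:der}. Since $\det A_m$ is linear in $u_k$, the $(k,k)$-th block of $\nabla^2f_m$ is $-\nabla_{u_k}f_m(\nabla_{u_k}f_m)^\tp$. Its norm is at most $8M$.

For $j\ne k$, move $u_j$ as well, by $s'w'$ with $\|w'\|=1$. Now $\det A_m$ is multiplied by
\[
c(s,s')=1+\alpha s+\beta s'+\gamma ss',
\]
and the corresponding mixed second derivative of $f_m$ at $u$ is $\gamma-\alpha\beta$. By the Lipschitz bound, $c>0$ when $|s|+|s'|<\rho$. So the four values $c_{\pm\pm}=c(\pm\rho/2,\pm\rho/2)$ are nonnegative, and their sum is $4$. Expanding gives
\[
c_{++}c_{--}-c_{+-}c_{-+}=\rho^2(\gamma-\alpha\beta).
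\]
Both products lie in $[0,4]$, so $|\gamma-\alpha\beta|\le4/\rho^2=32M$. Thus $\nabla^2f_m$ is a $K\times K$ array of blocks, each of norm at most $32M$, and $\|\nabla^2f_m\|\le32KM$.

\end{document}
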